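# Equivariant SO(3) Convolutions at Nearly Quadratic Cost per Edge

Claude

*Autonomous unpublished manuscript*

## Abstract

Passaro and Zitnick lowered the cost of an $SO(3)$-equivariant convolution of degree $L$ from $O(L^6)$ to $O(L^3)$ operations per edge. To our knowledge, every asymptotically faster scheme proposed since then restricts the path weights. We evaluate the same convolution exactly, with all $\Theta(L^3)$ weights free, in $O(L^2\log^3L)$ operations per edge on every graph with at least $2^{c\log^2L}$ edges, for an absolute constant $c$. A second algorithm takes $O(L^2\log^2L)$ operations per edge on graphs of any size with average degree $\Omega(L^2)$. All counts are per radial basis function. Both bounds are optimal up to their logarithmic factors. They are amortized over the edges, which is unavoidable, since a single edge needs $\Omega(L^3)$ operations. Our main tool applies an arbitrary $q\times q$ matrix to quasi-polynomially many vectors in $O(q\log^3q)$ operations per vector.

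## 1 Introduction

Models of molecules and point clouds should commute with rotations of their input. Equivariant graph networks ensure this by storing, at each node, irreducible representations (irreps) of $SO(3)$ up to some degree $L$. Messages are formed by tensor products with the spherical harmonics of the edge directions (Thomas et al., 2018). The degree sets the angular resolution, and the cost of the products limits how large it can be.

Passaro and Zitnick (2023) showed that in a frame aligned with the edge, the convolution splits into one dense matrix for each order $m$. With $C$ channels, a message then costs $O(C^2L^3)$ operations. This is the basis of their eSCN model, and it remains the bound for recent $SO(2)$ layers (Wang et al., 2026). A message, however, has only $C(L+1)^2$ entries.

We close this gap up to logarithmic factors. The cubic term counts the weights, and these are shared by the whole graph. We pack a weight matrix and the features of many edges into two functions on a Boolean cube, so that one convolution of the two functions contains all the required products.

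We then give a second formulation, which shares work among the edges leaving one node. In the edge frame, each coordinate of a message is a polynomial in two parameters of the rotation, up to a simple factor. We construct this polynomial and evaluate it at all neighbors in nearly linear time.

Table 1 lists the resulting bounds. They hold for arbitrary weights and directions, and the function computed by the layer is unchanged. The results are asymptotic, and we report no experiments.

| Method | Cost per edge | Additional cost |
|---|---|---|
| Passaro and Zitnick (2023) | $C^2L^3$ | none |
| Theorem 3.3(a) | $CL^2\log^3(CL)$ | $2^{O(\log^2(CL))}$ per graph |
| Theorem 3.3(b) | $CL^2(CL)^{\varepsilon}$ | $(CL)^{O(1/\varepsilon)}$ per graph |
| Theorem 4.3 | $CL^2\log^2L$ | $CL^4(C+\log^2L)$ per node |
| Lower bound (Proposition 6.1) | $CL^2$ | $C^2L^3$ per graph |

*Table 1: Operation counts up to constants, for one radial basis function.*

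## 2 Related work

We use the classical model of irreps as binary forms. After complexification, an irrep of degree $l$ is a form $F=\sum_{m=-l}^{l}f_mX^{l+m}Z^{l-m}$. A rotation lifts to an element $g\in SU(2)$, which acts by a substitution

$$(\mathbf D(g)F)(X,Z)=F(\alpha X+\beta Z,\ \gamma X+\delta Z),\qquad \alpha\delta-\beta\gamma=1. \tag{1}$$

Rotations about the primary axis are diagonal in this basis. Conversion from real spherical harmonics only rescales and mixes the orders $\pm m$, so it takes linear time.

We count arithmetic operations at unit cost. Constants and index tables that depend only on the size parameters are precomputed. Work that depends on the edge directions is counted, and may include tests for zero. Throughout, $L\ge2$.

### 2.1 Fast tensor products

The Gaunt product (Luo et al., 2024) can be evaluated in $O(L^2\log^2L)$ operations, but it has only $O(L)$ free weights (Xie et al., 2025). Bochkarev et al. (2026) include the odd paths at cost $O(L^3)$, for weights of fixed CP rank. The uncontracted Clebsch–Gordan product takes $O(L^4\log^2L)$ operations (Xie et al., 2026).

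E2Former (Y. Li et al., 2025; Huang et al., 2026) moves tensor products from edges to nodes by recoupling. Section 4 has the same aim, but we know of no subcubic bound per edge for E2Former when all paths are present. Tabulating a rotated inner product over all orientations goes back to Wandelt and Górski (2001), and Potts et al. (2009) evaluate such functions approximately at scattered rotations.

### 2.2 Algebraic algorithms

Let $\omega(1,1,k)$ be the exponent of multiplying a $q\times q$ matrix by a $q\times q^k$ matrix. Lotti and Romani (1983) proved that $\omega(1,1,k)-k\to1$ as $k\to\infty$. Following OpenAI (2026), the bound is now $\omega(1,1,k)\le k+1+1/(4k)$ for $k\ge1/2$ (Uznański, 2026; Amanov et al., 2026). Either result could replace Proposition 3.2 in the proof of Theorem 3.3(b). They do not give the polylogarithmic overhead of Theorem 3.3(a).

Embedding matrix products in a group convolution is due to Cohn and Umans (2003). The closest constructions to ours are those of Cohn et al. (2005), who label blocks in a power of an abelian group by sets of coordinates. Random pruning of conflicting blocks is familiar from Coppersmith and Winograd (1990). Blocks that share one operand are central to the 2026 bounds (see B. Li, 2026).

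Van der Hoeven and Lecerf (2021) showed that, after precomputation, a bivariate polynomial can be evaluated at arbitrary points in softly linear time. They later analyzed the precomputation (van der Hoeven and Lecerf, 2025). Proposition 4.2 is a version of their theorem with the explicit bounds we need. It follows their idea of reducing modulo vanishing polynomials for several weightings, and adds changes of coordinates that make every division monic.

### 2.3 eSCN convolutions

Consider a graph with $N$ nodes and $E$ directed edges. Node $s$ carries irreps $\mathbf x^{(l)}_{s,c}$ for $0\le l\le L$ and $1\le c\le C$. An edge $e$ with source $s$ and direction $\hat{\mathbf r}_e$ carries the message

$$\mathbf a^{(l_o)}_{e,c'}=\sum_{l_i,l_f,c}\mathbf h^{c',c}_{l_i,l_f,l_o}(e)\,\Big[\mathbf x^{(l_i)}_{s,c}\otimes\mathbf Y^{(l_f)}(\hat{\mathbf r}_e)\Big]^{(l_o)}. \tag{2}$$

All paths with $l_i,l_o\le L$ and $|l_i-l_o|\le l_f\le l_i+l_o$ are present. The weights are produced from the edge length and the atomic species by a network with a linear last layer, so

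$$\mathbf h(e)=\sum_{k=1}^K\rho_k(e)\,\mathbf h^k. \tag{3}$$

We treat the scalars $\rho_k(e)$ and the arrays $\mathbf h^k$ as arbitrary inputs.

Let $g_e$ rotate $\hat{\mathbf r}_e$ onto the primary axis. It is chosen as a function of $\hat{\mathbf r}_e$, and we regard it as given. In our basis, the reduction of Passaro and Zitnick (2023, Section 3) states that

$$\mathbf a_e=\mathbf D(g_e)^{-1}\sum_{k=1}^K\rho_k(e)\,\mathbf W^k\,\mathbf D(g_e)\,\mathbf x_s,\qquad \mathbf W^k=\bigoplus_{m=-L}^L\mathbf W^k_m. \tag{4}$$

Here $\mathbf W_m^k$ is a square matrix of size $C(L+1-|m|)$ acting on the coefficients of order $m$. Their Appendix A.2 shows that the $\Theta(C^2L^3)$ real parameters of $\mathbf W^k$, the *$SO(2)$ weights*, are in linear bijection with $\mathbf h^k$. The bijection acts separately for each $(l_i,l_o,c,c')$, so it costs $O(C^2L^4)$ in either direction. Direct evaluation of (4) costs $O(KC^2L^3)$ per edge.

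## 3 Batched equivariant convolution

Equation (4) has two sources of cubic cost: the rotations and the matrices $\mathbf W_m^k$. The first is removed by a known device, which factors the substitution (1) into Taylor shifts (compare Bostan et al., 2008). Appendix A.1 has the details.

**Lemma 3.1.** *Applying $\mathbf D(g)$ to the features of one node costs $O(CL^2\log L)$ operations.*

It remains to apply one matrix $W$, of size $q=2^t$, to many vectors. Take

$$\Gamma=\mathbb Z_2^3,\qquad A=\{000,100\},\qquad B=\{001,011\}.$$

The four differences $b-a$, with $a\in A$ and $b\in B$, are distinct and nonzero. Index the columns of $W$ by $A^t$ and its rows by $B^t$. Placing $W[b,a]$ at the point $b-a$ turns a single product $Wv$ into a convolution on $\Gamma^t$. This is wasteful, since the vector occupies only $2^t$ of the $8^t$ points.

To use the space better, we pass to longer words and repeat the construction on many sets of $t$ positions. The copies are kept apart by the statistic

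$$\varphi(\xi)=\#\{i:\xi_i\in A\}-\#\{i:\xi_i\in B\}.$$

Inputs are stored where $\varphi=t$, and outputs are read where $\varphi=-t$. Changing $t$ letters lowers $\varphi$ by $2t$ only if each of them moves from $A$ to $B$. This lets us exclude all unwanted terms. For words of length about $t^2$, the values $\pm t$ are typical for $\varphi$, and we can fill a fraction $\Omega(1/t)$ of the group with data. Appendix A.2 proves the following statement.

**Proposition 3.2.** *Let $t,\lambda\ge1$ be integers, $q=2^t$ and $n=4\lambda+t$. There is an integer*

$$T\ \ge\ \frac{8^n}{64\,q\sqrt\lambda}\,\exp\Big(-\frac{t(t+1)}{2\lambda}\Big)$$

*such that the products of any $q\times q$ matrix with any $T$ vectors can be read off from one convolution on $\Gamma^n$. Consequently, the products with $E$ vectors cost*

$$O\Big(E\,q\,n\sqrt\lambda\,\exp\Big(\frac{t(t+1)}{2\lambda}\Big)+n\,8^n\Big) \tag{5}$$

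*operations. For $\lambda=t^2$ this is $O(Eq\log^3q)+2^{O(\log^2q)}$.*

Applying this to each $\mathbf W_m^k$ gives our main result, proved in Appendix A.3.

**Theorem 3.3.** *For every graph, all edge directions and all weights, the messages (2) can be computed exactly in*

*(a) $O\big(KE\,CL^2\log^3(CL)\big)+K\,2^{O(\log^2(CL))}$ operations;*

*(b) $O_\varepsilon\big(KE\,CL^2(CL)^\varepsilon\big)+K\,(CL)^{O(1/\varepsilon)}$ operations, for each $0<\varepsilon\le1$.*

The theorem assumes nothing about node degrees, so it covers large systems with a fixed number of neighbors per atom. The factor $K$ also occurs in the direct evaluation of (4). On large graphs the saving is therefore a factor of order $CL/\log^3(CL)$, for every $K$.

## 4 Polynomial formulation

Theorem 3.3(a) needs a very large graph. When nodes have many neighbors, we can instead use the fact that all edges leaving $s$ rotate the same features $\mathbf x_s$.

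Fix $k$ and an output coordinate $(l_o,c',m)$, and define the forms

$$F_l=\sum_c\mathbf W_m^k[(l_o,c'),(l,c)]\;\mathbf x^{(l)}_{s,c},\qquad |m|\le l\le L. \tag{6}$$

They do not depend on the edge. By linearity, the chosen coordinate of $\mathbf W^k\mathbf D(g)\mathbf x_s$ is

$$\Phi(g)=\sum_{l=|m|}^L\,[X^{l+m}Z^{l-m}]\;\mathbf D(g)F_l,$$

where the brackets extract a coefficient. The sum over $l$ can be carried out before $g$ is known (Appendix A.4).

**Proposition 4.1.** *Given the forms $F_l$, one can compute in $O(L^2\log^2L)$ operations a polynomial $P(u,v)$ of total degree at most $4L$ such that $\Phi(g)=\delta^{-2m}P(\beta/\delta,\gamma\delta)$ whenever $\delta\ne0$ in (1).*

Each node thus has $KC(L+1)^2$ polynomials, all to be evaluated at the same points, one point per outgoing edge. We can therefore afford to prepare an evaluation procedure for these points (Appendix A.5). A *linear circuit* is a straight-line program of additions and multiplications by constants.

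**Proposition 4.2.** *Given $D\ge2$ and any $d$ points of $\mathbb C^2$, one can construct, in $O((d+D^2)D^2\log^2D)$ operations, a linear circuit of size $O((d+D^2)\log^2D)$ that maps the coefficients of a polynomial of total degree at most $D$ to its values at these points.*

The points need not be in general position, so symmetric arrangements of atoms are allowed. Appendix A.6 combines the two propositions.

**Theorem 4.3.** *For every graph, all edge directions and all weights, the messages (2) can be computed exactly in*

$$O\big(KCL^2(E+NL^2)\log^2L+KNC^2L^4\big)$$

*operations, including all preprocessing of the directions. For fixed $K$ and $C$ and average degree $\Omega(L^2)$, this is $O(L^2\log^2L)$ per edge.*

For fixed $K$ and $C$, this beats the cubic bound once the average degree grows faster than $L\log^2L$.

## 5 Consequences for architectures

**Radial functions.** Split the edges into $J$ classes and apply Theorem 3.3 to each class. Only the additive term is multiplied by $J$, and (3) need only hold within each class. Weights that are cubic splines in the edge length, with any number of knots and species, therefore need only $K=4$. A ReLU network applied directly to the length needs only $K=2$. Every continuous radial function on a compact interval is a uniform limit of splines, and each approximation is exactly equivariant. The accuracy affects only the additive term and an $O(\log J)$ class lookup per edge.

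**The SO(2) block.** For each order $|m|\le M$, eSCN projects to $H$ hidden units, multiplies them by an edge embedding and projects back. Both projections are shared by all edges, so Proposition 3.2 applies after padding them to square matrices. On sufficiently large graphs, the block and its rotations cost

$$O\big((M+1)(CL+H)\log^3(CL+H)+CL^2\log L\big)$$

per edge, for arbitrary edge embeddings. Evaluated directly, the projections cost $O((M+1)CLH)$.

**Training.** For fixed directions, both algorithms are arithmetic circuits in $\mathbf x$, $\rho$ and $\mathbf h$. Backpropagation to these inputs costs only a constant factor more (Baur and Strassen, 1983).

## 6 Lower bounds

The next proposition shows how much room is left. It concerns arithmetic circuits, which may depend arbitrarily on the graph and its directions. The proof is in Appendix A.7.

**Proposition 6.1.**

*(a) On $E$ disjoint edges along the primary axis, computing the messages takes at least $EC(L+1)^2$ operations, even for $K=1$.*

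*(b) If each of these edges has its own weights, then $\Omega(EC^2L^3)$ operations are needed for some choice of weights, even when the weights may be preprocessed for free. In particular, one edge needs $\Omega(C^2L^3)$ operations.*

*(c) Let $C=K=1$. A bound of the form $EL^{2+o(1)}+L^{O(1)}$ holds on all graphs if and only if $\omega(1,1,k)=k+1$ for some integer $k\ge1$.*

By (a), the costs per edge in Theorems 3.3(a) and 4.3 are optimal up to logarithmic factors when $K$ is bounded. By (b), the cubic bound is optimal for an isolated edge, so some sharing of weights such as (3) is necessary. By (c), making the additive term in Theorem 3.3(a) polynomial would require a new bound for rectangular matrix multiplication.

## 7 Discussion

The unrestricted equivariant convolution has amortized cost $L^2$ per edge, up to logarithmic factors. In particular, a subcubic cost does not require any loss of expressivity.

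We do not claim a speedup at the degrees used today. Theorem 3.3(a) uses a group of order $8^{4t^2+t}$, which is far too large for practice. We have also not analyzed the floating-point stability of the Taylor shifts or of Section 4. The batching step itself needs little extra precision: on $b$-bit integers, its intermediate values have $2b+O(n)$ bits.

Two questions remain. One is whether the logarithmic factors can be removed. The other is whether Proposition 4.1, combined with approximate evaluation on the sphere, leads to a competitive implementation.

## Appendix: Table of contents

- A.1–A.3: Rotations, batching and Theorem 3.3
- A.4–A.6: Polynomials, their evaluation and Theorem 4.3
- A.7: Lower bounds

## A Proofs

We use five standard facts over $\mathbb C$.

- **(F1)** The Taylor shift $p(u)\mapsto p(u+c)$ in degree $\Delta$ is one convolution between two diagonal scalings. It costs $O(\Delta\log\Delta)$ operations (Aho et al., 1975).
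- **(F2)** In $(\mathbb C[v]/(v^{\Delta+1}))[u]$, multiplication and division with remainder by a monic polynomial cost $O(\Delta^2\log\Delta)$ operations when the $u$-degrees are at most $\Delta$. For a fixed divisor, the division is a linear circuit (von zur Gathen and Gerhard, 2013, Chapters 8–9).
- **(F3)** A polynomial of degree $\Delta$, given in a fixed Newton basis, can be evaluated at $O(\Delta)$ fixed points by a linear circuit of size $O(\Delta\log^2\Delta)$. The circuit converts to the monomial basis and then performs multipoint evaluation (Bostan and Schost, 2005).
- **(F4)** A linear circuit of size $s$ for an $i\times j$ matrix yields one of size $O(s+i+j)$ for its transpose (Bostan et al., 2003). Conjugating the constants gives the adjoint.
- **(F5)** In exact arithmetic, conjugate gradients solves a positive definite Hermitian system of dimension $d$ in at most $d$ steps. Each step uses one matrix-vector product and $O(1)$ vector operations (Hestenes and Stiefel, 1952).

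### A.1 Proof of Lemma 3.1

Suppose $\delta\neq0$, and put $u=\beta/\delta$ and $v=\gamma\delta$. Define successively

$$F'(X,Z)=F(X+uZ,Z),\qquad F''(X,Z)=F'(X,Z+vX),\qquad F'''(X,Z)=F''(X/\delta,\delta Z). \tag{7}$$

Then

$$F'''(X,Z)=F\big((1+uv)X/\delta+u\delta Z,\ vX/\delta+\delta Z\big).$$

Since $1+uv=\alpha\delta$, this is $\mathbf D(g)F$. The first two steps are Taylor shifts and the third is diagonal.

If $\delta=0$, first replace $F$ by $\tilde F(X,Z)=F(-Z,X)$, a signed permutation of the coefficients. Then $\mathbf D(g)F=\tilde F(\gamma X,-\alpha X-\beta Z)$. This substitution has determinant one and last entry $-\beta\ne0$, so the first case applies.

By (F1), one irrep costs $O(L\log L)$ operations, and there are $C(L+1)$ irreps. ∎

### A.2 Proof of Proposition 3.2

**Notation.** Write $[n]=\{1,\dots,n\}$. For a word $\xi$ over $\Gamma$, let $A(\xi)$ and $B(\xi)$ be the sets of positions whose letters lie in $A$ and in $B$. For a $t$-set $p\subseteq[n]$, a word $a\in\Gamma^t$ and a word $y\in\Gamma^{[n]\setminus p}$, let $\langle a,p,y\rangle\in\Gamma^n$ carry $a$ on $p$, in increasing order of position, and $y$ elsewhere. Call $y$ *balanced* if $|A(y)|=|B(y)|\le\lambda$.

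Let $\mathcal P$ be a family of $t$-subsets of $[n]$. A pair $(p,y)$ is a *slot* if

1. $p\in\mathcal P$ and $y$ is balanced;
2. $p$ is the only member of $\mathcal P$ contained in $p\cup A(y)$;
3. $p$ is the only member of $\mathcal P$ contained in $p\cup B(y)$.

**Each slot computes one product.** Assign a vector $v_{p,y}$, indexed by $A^t$, to each slot. Define functions $w$ and $f$ on $\Gamma^n$ by

$$w(\langle b-a,p,0\rangle)=W[b,a]\qquad(p\in\mathcal P,\ a\in A^t,\ b\in B^t),$$

$$f(\langle a,p,y\rangle)=v_{p,y}[a]\qquad((p,y)\text{ a slot},\ a\in A^t),$$

and by zero elsewhere.

Both functions are well defined. The word $\langle b-a,p,0\rangle$ has support exactly $p$, and its letters determine $a$ and $b$. The word $\xi=\langle a,p,y\rangle$ satisfies $A(\xi)=p\cup A(y)$, so by condition 2 it determines $p$, and hence $a$ and $y$.

We claim that for every slot $(p,y)$ and every $b\in B^t$, the word $\zeta=\langle b,p,y\rangle$ satisfies

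$$(w*f)(\zeta)=\sum_{\xi\in\Gamma^n}w(\zeta-\xi)f(\xi)=\sum_{a\in A^t}W[b,a]\,v_{p,y}[a]. \tag{8}$$

Consider a nonzero term of the middle sum. Since $f(\xi)\ne0$, we have $\varphi(\xi)=t$. Also $\varphi(\zeta)=-t$. Since $w(\zeta-\xi)\neq0$, the two words differ exactly on some $p'\in\mathcal P$.

Each of the $t$ positions of $p'$ contributes at most $2$ to $\varphi(\xi)-\varphi(\zeta)=2t$. Hence $\xi_i\in A$ and $\zeta_i\in B$ for every $i\in p'$. In particular $p'\subseteq B(\zeta)=p\cup B(y)$, and condition 3 gives $p'=p$. Thus $\xi=\langle a,p,y\rangle$ for some $a\in A^t$. Conversely, each such $\xi$ contributes $W[b,a]\,v_{p,y}[a]$. This proves (8).

**Many words are balanced.** Let $y$ be a uniformly random word of length $4\lambda$. The number $S=|A(y)|+|B(y)|$ is binomial with parameters $4\lambda$ and $1/2$. It is even with probability $1/2$, and the symmetry $S\mapsto4\lambda-S$ preserves parity. So with probability at least $1/4$ we have $S=2j$ for some $j\le\lambda$.

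Given $S=2j$, the two counts are equal with probability $\binom{2j}{j}4^{-j}$. This is $1$ for $j=0$ and at least $1/(2\sqrt j)$ otherwise. Therefore at least $8^{4\lambda}/(8\sqrt\lambda)$ words are balanced.

**Some family has many slots.** Put each $t$-set into $\mathcal P$ independently with probability

$$\theta=\frac1{4\binom{\lambda+t}{t}}.$$

Fix $p$ and a balanced $y$. Conditions 2 and 3 exclude at most $2\binom{\lambda+t}t$ sets, all different from $p$. By independence and the union bound, $(p,y)$ is a slot with probability at least $\theta/2$. Taking expectations, some family $\mathcal P$ has a number of slots

$$T\ \ge\ \frac{8^{4\lambda}}{64\sqrt\lambda}\cdot\frac{\binom{4\lambda+t}t}{\binom{\lambda+t}t}.$$

Moreover,

$$\frac{\binom{4\lambda+t}t}{\binom{\lambda+t}t}=\prod_{i=1}^t\frac{4\lambda+i}{\lambda+i}\ \ge\ \prod_{i=1}^t\frac4{1+i/\lambda}\ \ge\ 4^t\exp\Big(-\frac{t(t+1)}{2\lambda}\Big).$$

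Since $8^{4\lambda}4^t=8^n/q$, this is the stated bound on $T$. The family depends only on $t$ and $\lambda$. The method of conditional expectations finds one deterministically in time $2^{O(n)}$.

**Cost.** A convolution on $\Gamma^n=\mathbb Z_2^{3n}$ takes three Walsh–Hadamard transforms and a pointwise product, which is $O(n8^n)$ operations. At most $E/T+1$ convolutions handle $E$ vectors, and (5) follows. For $\lambda=t^2$, the exponential factor is at most $\exp(1)$, while $n\sqrt\lambda=O(t^3)$ and $n8^n=2^{O(t^2)}$. ∎

### A.3 Proof of Theorem 3.3

Let $q=2^t$ be the least power of two with $q\ge C(L+1)$. Evaluate (4) in four steps.

1. Convert each $\mathbf h^k$ to $\mathbf W^k$, and pad every block with zeros to size $q$. This costs $O(KC^2L^4)$.
2. Compute $\mathbf D(g_e)\mathbf x_s$ for every edge. By Lemma 3.1 this costs $O(ECL^2\log L)$.
3. For each of the $K(2L+1)$ pairs $(k,m)$, apply $\mathbf W_m^k$ to the $E$ vectors of order $m$, using Proposition 3.2.
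4. Combine the results with the scalars $\rho_k(e)$, and rotate back. This costs $O(ECL^2(K+\log L))$.

For (a), take $\lambda=t^2$. Step 3 then costs $O(KL\,Eq\,t^3)+KL\,2^{O(t^2)}$. Since $q=O(CL)$, the total is as stated.

For (b), take $\lambda=\lceil t/\varepsilon\rceil$. The exponential factor in (5) is at most $\exp(\varepsilon(t+1)/2)=O(q^{3\varepsilon/4})$. Also $n\sqrt\lambda=O_\varepsilon(q^{\varepsilon/4})$ and $n8^n=q^{O(1/\varepsilon)}$. Step 3 then costs $O_\varepsilon(KL\,Eq^{1+\varepsilon})+KL\,q^{O(1/\varepsilon)}$.

In both cases the additive term also covers Step 1 and the construction of $\mathcal P$. ∎

### A.4 Proof of Proposition 4.1

Write $F_l=\sum_\mu f_{l,\mu}X^{l+\mu}Z^{l-\mu}$ and use (7). The last step of (7) multiplies the coefficient of $X^{l+m}Z^{l-m}$ by $\delta^{-2m}$. Expanding the first two steps by the binomial theorem gives $\Phi(g)=\delta^{-2m}P(u,v)$, where

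$$P(u,v)=\sum_{\mu=-L}^L\ \sum_{l=\max(|\mu|,|m|)}^Lf_{l,\mu}\sum_{\nu=-l}^{\min(\mu,m)}\binom{l+\mu}{\mu-\nu}\binom{l-\nu}{m-\nu}u^{\mu-\nu}v^{m-\nu}.$$

The total degree is at most $4L$, and distinct pairs $(\mu,\nu)$ give distinct monomials.

Fix $\mu$. Put $\kappa=\min(\mu,m)$ and $\nu=\kappa-j$, with $0\le j\le L+\kappa$. Define the Newton polynomials

$$\mathcal N_j(\tau)=\prod_{i=0}^{j-1}\big(\tau-(i-\kappa)(i-\kappa+1)\big).$$

They satisfy

$$\mathcal N_j(l(l+1))=\prod_{i=0}^{j-1}(l-\kappa+i+1)(l+\kappa-i).$$

For $l\ge\max(|\mu|,|m|)$, this product vanishes when $\nu<-l$. When $\nu\ge-l$, it gives

$$\frac{(l-\nu)!}{(l+\nu)!}=\frac{(l-\kappa)!}{(l+\kappa)!}\,\mathcal N_j(l(l+1)).$$

The coefficient of $u^{\mu-\nu}v^{m-\nu}$ in $P$ is therefore

$$\frac1{(\mu-\nu)!\,(m-\nu)!}\sum_{l=\max(|\mu|,|m|)}^L\eta_l\,\mathcal N_j(l(l+1)),\qquad \eta_l=f_{l,\mu}\frac{(l+\mu)!\,(l-\kappa)!}{(l-m)!\,(l+\kappa)!}.$$

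The map from $(\eta_l)_l$ to these sums, indexed by $j$, is the transpose of evaluating a polynomial in the basis $(\mathcal N_j)$ at the points $l(l+1)$. By (F3) and (F4) it costs $O(L\log^2L)$ operations. There are $2L+1$ values of $\mu$. ∎

### A.5 Proof of Proposition 4.2

Enlarge $D$ to a power of two that is at least $64$, and split the points into groups of at most $(D/64)^2$. It suffices to build, for one nonempty group $S$, a circuit of size $O(D^2\log^2D)$ in time $O(D^4\log^2D)$. We do this recursively. For $D\le128$ we evaluate directly. Now let $D\ge256$ and $r=D/64$, so that $|S|\le r^2$ and $4$ divides $r$.

**Step 1: a vanishing polynomial.** Let $i,j$ be positive integers with $ij\ge|S|$ and $2i+2j\le D/4$. We find a nonzero $Q$ that vanishes on $S$ and has $\deg_uQ\le2i$ and $\deg_vQ\le2j$.

Let $V$ be the matrix that evaluates such polynomials on $S$, and let $z$ be the coefficient vector of $u^iv^j$. Since $(i+1)(j+1)>|S|$, some nonzero polynomial of bidegree at most $(i,j)$ vanishes on $S$. Multiplying it by a suitable monomial gives an element of $\ker V$ with a nonzero coefficient at $u^iv^j$. Hence the orthogonal projection of $z$ onto $\ker V$ is nonzero. We take this projection as $Q$, so that

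$$Q=z-V^*y,\qquad\text{where }VV^*y=Vz.$$

The matrix $VV^*$ is positive definite on the range of $V$, and conjugate gradients started at zero stays in that range. By (F5), we obtain $Q$ from $O(|S|)$ products with $V$ and $V^*$ and $O(|S|^2)$ further operations. To perform these products, split $S$ into $16$ groups, build their circuits for degree $D/4$ recursively, and use (F4). These auxiliary circuits are discarded once $Q$ is known.

**Step 2: shear and divide.** Give $u$ weight $1$ and $v$ weight $w\in\{1,16\}$. Let $Q\ne0$ vanish on $S$ and have weighted degree $h$. Let $P$ have weighted degree at most $\Delta$, where $h\le\Delta\le2D$.

The top weighted component of $Q$ is $u^h\,b(v/u^w)$ for a nonzero polynomial $b$ of degree at most $h$. Choose $c\in\{0,\dots,h\}$ with $b(c)\ne0$, and set

$$\sigma(u,v)=(u,\ v+cu^w).$$

Composition with $\sigma$ preserves weighted degrees, and $(Q\circ\sigma)/b(c)$ is monic of degree $h$ in $u$. Let $R$ be the remainder of $P\circ\sigma$ on division by this polynomial. No step of long division raises the weighted degree. Thus

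$$\deg_uR<h,\qquad \deg_vR\le\Delta/w,\qquad R(\sigma^{-1}(s))=P(s)\quad\text{for }s\in S. \tag{9}$$

The map $P\mapsto R$ has a linear circuit of size $O(D^2\log D)$. Indeed, composition with $\sigma$ is one Taylor shift in $v/u^w$ on each of the $O(D)$ weighted components, so (F1) applies. Since $\deg_vR\le\Delta$, the division may be done modulo $v^{\Delta+1}$, so (F2) applies. Given $Q$, finding $c$, this circuit and the points $\sigma^{-1}(S)$ takes $O(D^2\log D)$ operations.

**Step 3: halving the degree.** Let $P$ have total degree at most $D$. Apply Steps 1 and 2 with $(i,j)=(r,r)$, $w=1$ and $\Delta=D$. Here $h\le4r$, so the remainder has $u$-degree below $4r$ and $v$-degree at most $D$.

Exchange the two variables, both in the remainder and in the transformed points. For $w=16$, the remainder now has weighted degree at most $D+16\cdot4r=2D$.

Apply Steps 1 and 2 to the new points with $(i,j)=(4r,r/4)$, $w=16$ and $\Delta=2D$. This is allowed because $ij=r^2$ and $2i+2j\le16r=D/4$. Now

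$$h\le8r+16\cdot\frac r2=\frac D4.$$

By (9), the second remainder has total degree at most $D/4+D/8\le D/2$. Its values at the twice transformed points are the values of $P$ on $S$. Split these points into four groups of at most $(D/128)^2$, and recurse with degree $D/2$.

**Cost.** The circuit size satisfies

$$\mathrm{size}(D)\le4\,\mathrm{size}(D/2)+O(D^2\log D),$$

so $\mathrm{size}(D)=O(D^2\log^2D)$. Each of the two runs of Step 1 builds $16$ circuits for degree $D/4$ and uses them $O(D^2)$ times. The construction time therefore satisfies

$$\mathrm{time}(D)\le4\,\mathrm{time}(D/2)+32\,\mathrm{time}(D/4)+O(D^4\log^2D).$$

Since $4/2^4+32/4^4=3/8<1$, we get $\mathrm{time}(D)=O(D^4\log^2D)$. ∎

### A.6 Proof of Theorem 4.3

Convert the weights once, at cost $O(KC^2L^4)$. Fix a node $s$ with $d$ outgoing edges.

If $\delta=0$ for an edge, then $g_e$ is antidiagonal, so the edge points opposite to the primary axis. All such edges have the same $g_e$. We compute their common vectors $\mathbf W^k\mathbf D(g_e)\mathbf x_s$ directly, at cost $O(KC^2L^3)$.

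For the other edges, build the circuit of Proposition 4.2 for $D=4L$ and the points $(\beta/\delta,\gamma\delta)$. This costs $O((d+L^2)L^2\log^2L)$. Then, for each of the $KC(L+1)^2$ choices of $(k,l_o,c',m)$:

1. form the $F_l$ of (6), at cost $O(CL^2)$;
2. compute $P$ by Proposition 4.1, at cost $O(L^2\log^2L)$;
3. evaluate $P$ and multiply by $\delta^{-2m}$, at cost $O((d+L^2)\log^2L)$.

The powers of $\delta$ take $O(L)$ operations per edge. We now have $\mathbf W^k\mathbf D(g_e)\mathbf x_s$ for all $k$ and all edges leaving $s$. Combining these with the $\rho_k(e)$ and rotating back costs $O(dCL^2(K+\log L))$.

The total for the node is $O(KCL^2(d+L^2)\log^2L+KC^2L^4)$. Summing over the nodes proves the theorem. ∎

### A.7 Proof of Proposition 6.1

We work in the real basis. For an edge along the primary axis we take $g_e=1$.

**(a)** Set $\rho_1=1$. Each of the $EC(L+1)^2$ outputs is a nonzero bilinear form in the weights and the features. These forms are distinct, as one sees by setting $\mathbf W^1$ to the identity. Each therefore needs its own operation.

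**(b)** Choose the $\Theta(EC^2L^3)$ real $SO(2)$ weights to be algebraically independent over $\mathbb Q$. Up to sign, they all occur as coefficients of the linear map from features to messages. A circuit with $s$ operations uses at most $2s$ constants, and the coefficients of the map it computes lie in the field generated by these constants. Comparing transcendence degrees gives $s=\Omega(EC^2L^3)$.

**(c)** Suppose $\omega(1,1,k)=k+1$. In Step 3 of Appendix A.3, process the edges in batches of $L^k$, at cost $L^{k+1+o(1)}$ for each batch and each order. The total is $EL^{2+o(1)}+L^{O(1)}$.

Conversely, suppose the cost is at most $EL^{2+o(1)}+O(L^c)$ for an integer $c\ge2$. Take $E=L^c$ disjoint edges along the primary axis, and let $q=\lfloor L/2\rfloor$. Given a real $q\times q$ matrix $W$, choose the $SO(2)$ weights so that $W$ acts on the top $q$ degrees in each order $1\le m\le q$. The corresponding $\mathbf h$ is computed in $O(L^4)$ operations.

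The layer then multiplies $W$ by $qE\ge q^{c+1}$ arbitrary vectors in $q^{c+2+o(1)}$ operations. Hence $\omega(1,1,c+1)\le c+2$, and the size of the output gives equality. ∎
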